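# A short proof of the recovery guarantee for unobserved genetic variants

Claude

*Autonomous unpublished manuscript*

## Introduction

A sequencing study misses many rare variants, and their frequencies govern what a larger study would find. Zou et al. [1] estimate these frequencies with a linear program. Their main theorem says that the estimate is accurate in relative earthmover distance once $N\log N\gg n$. Here $n$ is the number of possible variants and $N$ is the expected number of variant occurrences in the sample. The proof, adapted from Valiant and Valiant [2], builds an explicit transport plan from a family of "Chebyshev bumps". This paper obtains the guarantee without that construction.

## Results

The proof cites only the Chernoff bound and Kantorovich duality, and it rests on two observations.

First, write a frequency as $x=\sin^2\theta$. Evaluating one integral in two ways shows that, for $j\le k/2$, the function $\cos 2j\theta$ has an unbiased estimator from $k$ alleles bounded by $e^{2j^2/k}$. Fourier modes up to order $\sqrt{k\log N}$ are therefore visible in the data, and smoothing a test function at that scale gives the claimed error.

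Second, the program must match the observed total mass exactly. We tilt the true frequencies until they do so. The sample is at least as likely after the tilt, so the concentration bounds carry over without a perturbation analysis.

The statement printed in [1] is false if read literally. Its mesh of frequencies is misspecified, and it omits two restrictions under which its proof operates. We correct the mesh, keep the objective and constraints, and prove a bound that needs neither restriction. This gives the claimed error and confidence on a larger range than the argument of [1] addresses. Counterexamples show that the corrections are needed.

## Discussion

The bump construction requires decay estimates, monomial expansions of Chebyshev polynomials, and a transport calculation in three regimes. Later work on related problems uses local polynomial approximations or generating function estimates. Here one convolution and one trigonometric identity take the place of these steps. The note below contains the complete argument.

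# Supplementary Note

## 1 Preliminaries

**The model.** There are at most $n$ variants $s$, with frequencies $P=\{p_s\}$. Sequencing $k$ alleles produces independent counts $Y_s$ with $\Pr[Y_s=i]=\mathrm{bin}(p_s,k,i)$, where $\mathrm{bin}(x,k,i)=\binom ki x^i(1-x)^{k-i}$. Put
$$t=\sum_s p_s,\qquad N=kt,\qquad m=\sum_s Y_s,\qquad \delta=\frac{n}{N\log N}.$$
The *fingerprint* is $\mathcal F_i=|\{s:Y_s=i\}|$ for $i\ge1$. We will use the identity
$$kx\cdot\mathrm{bin}(x,k-1,i-1)=i\cdot\mathrm{bin}(x,k,i).\tag{1}$$

**Definition 1.1.** A *histogram* is a finitely supported function $h:(0,1]\to[0,\infty)$. Its *mass* at $x$ is $xh(x)$. The histogram of $P$ is $h_P(x)=|\{s:p_s=x\}|$. We write
$$\Phi_i(h)=\sum_x h(x)\,\mathrm{bin}(x,k,i),\qquad \langle f,h\rangle=\sum_x xh(x)f(x).$$
Thus $\Phi_i(h_P)=\mathbb E\mathcal F_i$.

**Definition 1.2.** Suppose $g$ has no more total mass than $h$. The *generalized relative earthmover distance* $R(g,h)=R(h,g)$ is the difference of their masses plus the least cost of transporting $g$ onto a histogram $h'\le h$ with the same mass as $g$. A unit of mass moved from $x$ to $y$ costs $|\log(x/y)|$.

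Call $f:(0,\infty)\to\mathbb R$ *log-Lipschitz* if $|f(x)-f(y)|\le|\log(x/y)|$ for all $x,y$.

**Fact 1.3** (Kantorovich duality [3, Theorem 1.14]). *For finitely supported probability measures $\mu,\nu$ on $(0,\infty)$, the least cost of transporting $\mu$ to $\nu$ is the supremum of $\int f\,d(\mu-\nu)$ over log-Lipschitz $f$.*

In Definition 1.2 we may take $h'$ to be a multiple of the heavier histogram. Hence, if $h$ and $g$ have positive masses $t$ and $t'$, in either order,
$$R(h,g)\le |t-t'|+\sup_{f\text{ log-Lipschitz}}\big|\langle f,\,h-(t/t')g\rangle\big|.\tag{2}$$

**Fact 1.4** (Chernoff bound [4, Chapter 4]). *Let $Y$ be a sum of independent Bernoulli variables with mean $\lambda>0$. Both $\Pr[Y\ge y]$ for $y\ge\lambda$ and $\Pr[Y\le y]$ for $0\le y\le\lambda$ are at most $\exp(-[y\log(y/\lambda)-y+\lambda])$.*

## 2 The Algorithm

As in [1], fix constants with $0.1>B>C>B(\tfrac12+D)>\tfrac B2>D>0$. Put
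$$J=m^B+m^C,\qquad T=m^B+2m^C.$$

> **Algorithm UnseenEst2 of [1], with corrected mesh.**
>
> **Input:** the fingerprint $\mathcal F$ and the numbers $k$ and $n$.
>
> Let $X$ be the set of positive multiples of $1/(mk)$ that are at most $\min\{1,T/k\}$. Among histograms $v$ supported on $X$, minimize
> $$\mathcal E(v)=\sum_{1\le i\le J}\frac{|\mathcal F_i-\Phi_i(v)|}{\sqrt{1+\mathcal F_i}}$$
> subject to
> $$\sum_x v(x)\le n,\qquad \sum_x xv(x)+\sum_{i\ge T}\frac ik\mathcal F_i=\frac mk.$$
>
> **Output:** the histogram $g$ obtained from a minimizer by adding $\mathcal F_i$ variants at $i/k$ for each $i\ge T$. If $m=0$, output $g=0$.

The only change is to $X$. The mesh printed in [1] has spacing $1/m^2$ and ends at $J/m$.

### 2.1 Performance Guarantees

**Theorem 2.1.** *Let $N$ be sufficiently large in terms of $B,C,D$. With probability at least $1-e^{-N^{BD}}$, the program is feasible and every possible output $g$ satisfies*
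$$R(h_P,g)=O\left(t\sqrt{\frac{n}{N\min\{k,\log N\}}}+tN^{C-B}\right),$$
*where the implied constant is absolute. In particular,*
$$R(h_P,g)=O\Big(\sqrt\delta\,\sum_s p_s\Big)\qquad\text{whenever }k\ge0.2\log N\text{ and }\delta\ge N^{-2(B-C)}.$$

The second bound is the conclusion of [1, Theorem 2.1]. The proof there assumes the stronger condition $\delta\ge1/\log N$ (Lemma 6.11). It also works with counts up to $0.2\log N$ (Definition 6.6), which presupposes that many alleles. The statement in [1] takes $n$ large instead of $N$. The one extra case this allows is trivial and is covered in Remark 4.7.

The next proposition justifies the corrections. It is proved in Section 4.3 and is not used in the proof of the theorem.

**Proposition 2.2.** *The claim that $R(h_P,g)=O(t\sqrt\delta)$ with probability $1-e^{-N^{\Omega(1)}}$ is false in each of these settings:*

- *(a) with the printed mesh, even if $k\ge\log N$ and $\delta\ge1/\log N$;*
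- *(b) with our mesh stopped at $J/k$, under the same two conditions;*
- *(c) with no lower bound on $\delta$;*
- *(d) with no lower bound on $k$.*

## 3 Related works

The linear program and the plan of comparing its solution with a feasible point near the truth come from [1, 2]. Those papers, and the refinement [5], use Chebyshev bumps. Duality followed by polynomial approximation is an established alternative for related estimation problems [6, 7, 8, 9].

The closest argument of this kind is by Vinayak, Kong, Valiant and Kakade [9], for the ordinary earthmover distance. They bound the degree-$K$ Bernstein coefficients of the $j$th Chebyshev polynomial by $(K+1)e^{j^2/K}$, using degree raising, a generating function and Parseval's identity. The factor $K+1$ is too costly here, because $k$ can exceed $N$. Han and Shiragur [10] obtain small coefficients for Lipschitz functions by constructing local polynomials and piecing them together. Lemma 4.5 avoids both the extra factor and the local constructions.

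The individual tools below are not new. The integral in Lemma 4.5 is the de la Vallée Poussin mean. The resulting identity is the Chebyshev case of the diagonalization of Bernstein–Durrmeyer operators [11, 12], whose Legendre case Lee and Kennedy [13] apply to smooth binomial mixtures. Our smoothing kernel is Jackson's [14]. The cutoff uses sample splitting, as in [7], and resembles the tail factor in the bumps of [1, 2]. The square-root form of the Chernoff bound goes back to Okamoto [15]. Lemma 4.3 is a one-parameter version of the maximum likelihood argument of Acharya, Das, Orlitsky and Suresh [16]. The contribution here is to combine these tools into a short proof.

## 4 Proofs of the Guarantees

Section 4.1 shows that $g$ and $h_P$ have nearly the same expected fingerprint up to index $J$. Section 4.2 approximates log-Lipschitz functions by the corresponding binomial probabilities and concludes by duality. Throughout, $N$ is large and
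$$r=N^{BD}\le N^{0.005},\qquad L=N^B+\tfrac32N^C.$$
A variant is *light* if $kp_s\le L$ and *heavy* otherwise.

### 4.1 Faithful samples

**Lemma 4.1.** *If $Y$ is a sum of independent Bernoulli variables with mean $\lambda$, then*
$$\Pr\big[|\sqrt Y-\sqrt\lambda|\ge r\big]\le2\min\{1,\lambda\}\,e^{-r^2}.$$

*Proof.* Since $\log(y/\lambda)\ge2(1-\sqrt{\lambda/y})$, the bracket in Fact 1.4 is at least $(\sqrt y-\sqrt\lambda)^2$. This gives the bound $2e^{-r^2}$. If $\lambda<1$, the event forces $Y\ge j:=\lceil r^2\rceil$, which has probability at most $\lambda^j/j!\le\lambda e^{-r^2}$. □

**Definition 4.2.** A sample *fits* a list of frequencies $Q=\{q_s\}$ if each statistic $Y$ among $m$, the $\mathcal F_i$ and the $Y_s$ satisfies $|\sqrt Y-\sqrt{\mathbb E_QY}|\le r$. It is *faithful* if it fits $P$ and also fits some $Q$ with
$$q_s=p_s\ \text{ for heavy }s,\qquad k\sum_{s\text{ light}}q_s=\sum_{s\text{ light}}Y_s.$$

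**Lemma 4.3.** *A sample from $P$ is faithful with probability $1-O(N^2e^{-r^2})\ge1-e^{-N^{BD}}$.*

*Proof.* Under any $Q$, each listed statistic is a sum of independent Bernoulli variables, and their means total at most $3k\sum_s q_s$. By Lemma 4.1,
$$\Pr\nolimits_Q[\text{the sample does not fit }Q]\le6e^{-r^2}k\sum_s q_s.\tag{3}$$

Fix a possible value $y$ of $S=\sum_{s\text{ light}}Y_s$. We change the light frequencies to obtain a list $Q^y$ under which $S$ has mean $y$ and every outcome with $S=y$ is at least as likely as under $P$.

If $y$ is the least or greatest possible value, it determines each light count to be $0$ or $k$, and we take $q_s=0$ or $1$ accordingly. Otherwise take
$$q_s=\frac{\alpha p_s}{1-p_s+\alpha p_s},$$
where $\alpha\in(0,\infty)$ is chosen by continuity to give $S$ mean $y$. The log likelihood ratio of $Q^y$ to $P$ is an affine function of $S$. Its value at $S=y$ therefore equals its mean under $Q^y$. That mean is a relative entropy, so it is nonnegative.

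It follows from (3) that
$$\Pr\nolimits_P[S=y\text{ and the sample does not fit }Q^y]\le6(y+N)e^{-r^2}.$$
A sample that fits $P$ has $S\le m\le2N$. Sum over $y\le2N$ and add (3) for $Q=P$. □

If the sample fits $P$, then $|m/N-1|\le N^{-0.49}$, so $J=N^B+N^C+o(1)$ and $T=N^B+2N^C+o(1)$. Because $C-B/2>BD$,
$$\sqrt{N^B}<\sqrt J<\sqrt L<\sqrt T,\quad\text{with every gap at least }6r.\tag{4}$$

**Lemma 4.4.** *For a faithful sample, the program is feasible and*
$$\sum_{1\le i\le J}|\Phi_i(g)-\Phi_i(h_P)|=O(N^{0.61}).$$

*Proof.* Let $Q$ be as in Definition 4.2. If $|\sqrt a-\sqrt{\mathcal F_i}|\le r$, then $|a-\mathcal F_i|\le2r\sqrt{\mathcal F_i}+r^2$. Hence $\mathcal E(h_P)$ and $\mathcal E(h_Q)$ are $O(Jr^2)$.

Define a histogram $v$ as follows.

- For each light $s$ with $q_s>0$, round $q_s$ up to a multiple $\bar q_s$ of $1/(mk)$ and place weight $q_s/\bar q_s$ there.
- For each heavy $s$ with $Y_s<T$, place weight $1$ at $Y_s/k$.

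For light $s$, both $\sqrt{Y_s}$ and $\sqrt{kq_s}$ are at most $\sqrt L+2r$, so $Y_s$ and $kq_s$ are below $T-1$ by (4). Thus $v$ is supported on $X$. It has total weight at most $n$ and mass exactly $\sum_{s:Y_s<T}Y_s/k$, so it is feasible.

Fix $i\le J$. By coupling the trials, $|\mathrm{bin}(x,k-1,i-1)-\mathrm{bin}(x',k-1,i-1)|\le k|x-x'|$. So, by (1), the rounding changes $\Phi_i$ by at most $\sum_{s\text{ light}}kq_s/m\le1$.

The heavy variants of $h_Q$ and of $v$, together with the variants added in the output step, number $O(N)$. All of them lie at points $x$ with $\sqrt{kx}\ge\sqrt J+r$. By Lemma 4.1 they contribute $O(Ne^{-r^2})\le1$ to $\Phi_i$. Optimality now gives
$$\mathcal E(g)\le\mathcal E(v)+J\le\mathcal E(h_Q)+3J=O(Jr^2).$$
Since $\mathcal F_i\le m$, the sum in the lemma is at most
$$\sqrt{1+m}\,\big(\mathcal E(g)+\mathcal E(h_P)\big)=O(Jr^2\sqrt N)=O(N^{0.61}).\qquad\square$$

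### 4.2 Cosine construction

**Lemma 4.5.** *For integers $0\le j\le K$ there are numbers $b_0,\dots,b_K$ such that*
$$\cos2j\theta=\sum_{i=0}^Kb_i\,\mathrm{bin}(\sin^2\theta,K,i),\qquad|b_i|\le e^{j^2/(K-j+1)}.$$

*Proof.* Put $\gamma_j=\binom{2K}{K+j}$. The binomial theorem gives $(2\cos u)^{2K}=\gamma_0+2\sum_{l=1}^K\gamma_l\cos2lu$, so
$$\gamma_j\cos2j\theta=\frac1\pi\int_{-\pi/2}^{\pi/2}\big(2\cos(\theta-u)\big)^{2K}\cos2ju\,du.$$
Now substitute $\cos(\theta-u)=\cos\theta\cos u+\sin\theta\sin u$ and expand. Odd powers of $\sin u$ integrate to zero, leaving
$$\gamma_j\cos2j\theta=\sum_{i=0}^K\mathrm{bin}(\sin^2\theta,K,i)\int_{-\pi/2}^{\pi/2}w_i(u)\cos2ju\,du.$$
Here $w_i(u)$ is a positive multiple of $\sin^{2i}u\cos^{2K-2i}u$ that does not depend on $j$.

The polynomials $\mathrm{bin}(\cdot,K,i)$ are linearly independent and sum to $1$, so the case $j=0$ shows that $\int w_i=\gamma_0$. As $w_i\ge0$, we obtain
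$$|b_i|\le\frac{\gamma_0}{\gamma_j}=\prod_{l=1}^j\Big(1+\frac j{K-j+l}\Big)\le e^{j^2/(K-j+1)}.\qquad\square$$

Set
$$\tau=\frac{N^B}k,\qquad\ell=\Big\lceil\tfrac1{10}\sqrt{k\min\{k,\log N\}}\Big\rceil.$$

**Lemma 4.6.** *Assume (4), and let $f$ be log-Lipschitz and zero on $[\tau,\infty)$. There is a function*
$$G(x)=\sum_{1\le i\le J}a_i\,\mathrm{bin}(x,k-1,i-1),\qquad|a_i|\le N^{0.2},$$
*such that $|G(x)-f(x)|=O\big(\frac1{\ell\sqrt x}+\frac1N\big)$ for all $x\in(0,1]$.*

*Proof.* **Smoothing.** Let $V$ have density proportional to $(\sin\ell u/\sin u)^4$ on $[-\pi/2,\pi/2]$. Since $(\sin\ell u/\sin u)^2=\sum_{|j|<\ell}(\ell-|j|)\cos2ju$, this density is a combination of $\cos2ju$ with $0\le j\le d:=2\ell-2$. The ratio $|\sin\ell u/\sin u|$ is at most $\min\{\ell,\pi/(2|u|)\}$, and it is at least $2\ell/\pi$ for $|u|\le\pi/(2\ell)$. Hence $\mathbb EV^2=O(\ell)/\Omega(\ell^3)=O(\ell^{-2})$.

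Define
$$\phi(\theta)=f\big((|\sin\theta|+1/\ell)^2\big),\qquad\psi(\theta)=\mathbb E\,\phi(\theta+V).$$
Write $x=\sin^2\theta$, $W=|\sin(\theta+V)|+1/\ell$ and $\Delta=|V|+1/\ell$. Then $|W-\sqrt x|\le\Delta$ and $W\ge1/\ell$, so $\sqrt x/W\le1+\ell\Delta\le2\ell\Delta$. Therefore
$$|\psi(\theta)-f(x)|\le2\,\mathbb E\Big|\log\frac W{\sqrt x}\Big|\le2\,\mathbb E\frac\Delta{\min\{W,\sqrt x\}}\le\frac{4\ell\,\mathbb E\Delta^2}{\sqrt x}=O\Big(\frac1{\ell\sqrt x}\Big).\tag{5}$$

**Coefficients.** The function $\phi$ is even and $\pi$-periodic, so $\psi(\theta)=\sum_{j=0}^dc_j\cos2j\theta$. Moreover,
$$|c_j|\le\frac2\pi\int_{-\pi/2}^{\pi/2}|\phi|\le\frac2\pi\int_{-\pi/2}^{\pi/2}\max\Big\{0,\log\frac\tau{\sin^2\theta}\Big\}d\theta=O(\sqrt\tau),$$
using $|\sin\theta|\ge2|\theta|/\pi$.

Let $K=\lfloor(k-1)/2\rfloor$. We have $d\le k/5$ and $d^2\le k\log N/25$. So $K-d+1\ge0.3k$, which gives $d\le K$ and $d^2/(K-d+1)\le\frac2{15}\log N$. Lemma 4.5 yields $\psi(\theta)=\sum_{i=0}^Kb(i)\,\mathrm{bin}(x,K,i)$ with
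$$|b(i)|=O(\ell\sqrt\tau\,N^{2/15})=O\big(N^{B/2+2/15}\sqrt{\log N}\big)\le N^{0.2}.$$

**Cutoff.** Consider $k-1$ independent trials with success probability $x$. Let $Z$ count all successes, and let $Z_1,Z_2$ count those in two disjoint blocks of $K$ trials. Then $\mathbb E\,b(Z_1)=\psi(\theta)$ and $Z\le Z_1+Z_2+1$. With $\sigma=\sqrt{N^B/2}$, define
$$A_1=\{\sqrt{Z_1}\le\sigma+3r\},\qquad A_2=\{\sqrt{Z_2}\le\sigma+r\},\qquad G(x)=\mathbb E\big[b(Z_1)\mathbf 1_{A_1\cap A_2}\big].$$
Given $Z=i-1$, the law of the trials does not depend on $x$. Also, on $A_1\cap A_2$ we have $Z+1\le2(\sigma+3r)^2+2\le J$ by (4). Conditioning on $Z$ thus puts $G$ in the required form.

By independence of the blocks,
$$|G(x)-f(x)|\le|\psi(\theta)-f(x)|+N^{0.2}\Pr[A_1^c]\Pr[A_2]+|f(x)|\Pr[A_2^c].$$
The first term is bounded in (5). In the second, Lemma 4.1 bounds one of the two probabilities by $2e^{-r^2}$, according to whether $\sqrt{Kx}$ is below or above $\sigma+2r$. The third term vanishes unless $x<\tau$. In that case $\sqrt{Kx}\le\sigma$, and Lemma 4.1 bounds the term by $(\tau/x)\cdot2Kx\,e^{-r^2}\le N^Be^{-r^2}$. So the last two terms are $O(1/N)$. □

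*Proof of Theorem 2.1.* By Lemma 4.3 we may assume that the sample is faithful. Put $\varepsilon=N^{C-B}\ge N^{-0.05}$ and $\tilde g=(N/m)g$. Since $|t-m/k|\le tN^{-0.49}$, by (2) it suffices to bound $|\langle f,h_P-\tilde g\rangle|$ for log-Lipschitz $f$. Both $h_P$ and $\tilde g$ have mass $t$, so we may assume $f(\tau)=0$. Both are supported in $(0,2t]$ and have total weight at most $4n$.

Define
$$f_0(x)=f(\min\{x,\tau\}),\qquad f_1(x)=f(\max\{x,T/k\})-f(T/k).$$
Then $|f-f_0-f_1|\le\log(T/N^B)=O(\varepsilon)$. Let $G$ be the approximation of $f_0$ from Lemma 4.6. We split
$$\langle f,h_P-\tilde g\rangle=\langle f-G-f_1,\,h_P-\tilde g\rangle+\langle G,\,h_P-g\rangle+\langle f_1,\,h_P-g\rangle+\langle G+f_1,\,g-\tilde g\rangle.$$

*First term.* We have $|f-G-f_1|=O(1/(\ell\sqrt x)+\varepsilon)$. For $h=h_P$ or $h=\tilde g$, Cauchy–Schwarz gives $\sum_xh(x)\sqrt x\le2\sqrt{nt}$. So this term is $O(\sqrt{nt}/\ell+t\varepsilon)$.

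*Second term.* By (1) and Lemma 4.4, it equals
$$\frac1k\sum_{1\le i\le J}i\,a_i\big(\Phi_i(h_P)-\Phi_i(g)\big)=O\big(N^{0.1+0.2+0.61}/k\big)=O(tN^{-0.09}).$$

*Third term.* Let $H(x)=xf_1(x)$, with $H(0)=0$. Since $f_1$ vanishes up to $T/k$, the term equals $\sum_s\big(H(p_s)-H(Y_s/k)\big)$, and light variants contribute zero. On $(0,2t]$ we have $|f_1|\le\log N$, so $H$ is $(1+\log N)$-Lipschitz there. A heavy variant has
$$|Y_s-kp_s|\le2r\sqrt{kp_s}+r^2\le3r\,kp_s/\sqrt L.$$
The term is therefore $O(tN^{BD-B/2}\log N)=O(t\varepsilon)$.

*Fourth term.* On the support of $g$ we have $|G+f_1|\le2N^{0.2}$. So this term has absolute value at most $2N^{0.2}|t-m/k|=O(tN^{-0.29})$.

Altogether $R(h_P,g)=O(\sqrt{nt}/\ell+t\varepsilon)$. Finally, $\sqrt{nt}/\ell\le10\,t\sqrt{n/(N\min\{k,\log N\})}$. □

**Remark 4.7.** Suppose $N>1$ stays bounded while $n\to\infty$. By Markov's inequality, $m\le\log n$ with probability $1-o(1)$. If $m=0$, then $R=t$. Otherwise the empirical histogram of the counts below $T$ is feasible, and $h_P$ and $g$ are supported below $\xi=3(\log n)/k$. By Jensen's inequality, moving either one to $\xi$ costs $O(\log n)$ per unit mass. Hence $R=O(t\log n)=o(t\sqrt\delta)$, and the second bound of Theorem 2.1 also holds with "$n$ sufficiently large" as the hypothesis.

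### 4.3 Proof of Proposition 2.2

In (a)–(c) we assume that the sample fits $P$, which happens with probability tending to $1$.

**(a)** Take $n=k^2$ variants of frequency $1/k$, so that $N=n$ and $\delta=1/\log N$. Every count is at most $(1+r)^2<T$, so the mesh must carry mass $m/k\sim k$. On the printed mesh, $n$ variants carry mass at most $nJ/m=O(k^{0.2})$. The program is infeasible.

**(b)** Take $k=N$ and $n=3N$. Give $\lfloor N/(2L)\rfloor$ variants frequency $L/k$. Give $N$ others a common frequency $p\sim1/(2k)$, chosen so that $t=1$, and give the rest frequency zero. Counts in the first group lie in $(J,T)$, and counts in the second lie below $J/4$. So the mesh carries all of the mass $m/k$, and $\mathcal F_i=0$ for $J/4\le i\le J$.

Placing all this mass at $p$, rounded up to the mesh, is feasible. The resulting histogram has $\Phi_i\le3\Phi_i(h_P)+1=O(\mathcal F_i+r^2)$, so the optimal value is $O(J\sqrt N)$.

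By the central limit theorem, each unit of weight at a point with $J/2\le kx\le J$ adds at least $\frac12-o(1)$ to the objective through the indices in $[J/4,J]$. A minimizer therefore has mass $O(J^2/\sqrt N)=o(1)$ at such points. But $h_P$ has mass $\frac12-o(1)$ above $J/k$. Thus $R\ge\frac12\log2-o(1)$, while $\delta=3/\log N\to0$.

**(c)** Take $k=N$ and $n=\lfloor N^{1-B}/2\rfloor$ variants of frequency $1/n$. Every count exceeds $T$, so $g$ is the empirical histogram. Put $\lambda=N/n$. By the central limit theorem and the law of large numbers, with probability tending to $1$ a constant fraction of the variants have $|Y_s-\lambda|\ge\sqrt\lambda$. Each has mass $(1+o(1))/n$, and the total masses differ by $o(1)$. Hence $R=\Omega(\lambda^{-1/2})=\Omega(\sqrt{\delta\log N})$.

**(d)** Take $k=1$ and $n$ even. Let $P$ have $n$ variants of frequency $1/2$, and let $P'$ have $n/2$ variants of frequency $1$. Both have $t=N=n/2$ and $\delta\to0$. The fingerprint $\mathcal F_1=n/2$ has probability $\Omega(n^{-1/2})$ under $P$ and probability $1$ under $P'$. The output on this fingerprint has mass $t$, and it cannot be within $o(t)$ of both histograms, because $R(h_P,h_{P'})=t\log2$. □
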